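# Hidden Graph-Based Product Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based product form, introduced by Comte and Grosof, is a product form that follows from the transition graph of a Markov chain alone. In their queueing examples, it is obtained by inserting auxiliary states into the model. We ask which chains can be treated in this way. For an irreducible continuous-time chain with $n<\infty$ states, we prove that auxiliary states can produce a PS-product-form (a product of sums) if and only if a normalized Green matrix has a nested block structure and passes an explicit test. The condition can be checked in $O(n^3)$ arithmetic operations, and fewer than $5n$ auxiliary states suffice. If states may also be duplicated, every finite irreducible chain acquires a PS-product-form. For symmetric transition graphs of bounded degree, the number of states then required is exponential in the treedepth, even if cuts of every level are allowed. We apply these results to batch-arrival queues and to independent queues.

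## 1 Introduction

Most product-form stationary distributions rest on identities between transition rates, such as detailed balance [12]. Comte and Grosof [1] identified product forms that hold for all rates on a given transition graph. They arise from cuts that can be crossed from only one state on each side. When such cuts link all the states, each ratio of stationary probabilities is a quotient of products of sums of rates.

This property depends on how the system is modeled. The usual chain for the multiserver-job queue in [1, Section 5.1] does not have it. It appears once intermediate "arrival states" are inserted, and the usual chain is recovered by ignoring the visits to these states. The batch-arrival examples of [1] are built in the same way. In each case the auxiliary states are chosen by hand, so a failure to find enough cuts could be due either to the system or to that choice.

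We therefore ask: *which Markov chains have graph-based product form after some choice of auxiliary states?* Neither the number of auxiliary states nor the graph joining them is restricted, so it is not obvious that the question is decidable. We answer it completely for finite chains and PS-product-form. The answer sharpens the examples of [1]. Their first batch-arrival queue, solved there with second-level cuts, needs only first-level cuts after a different choice of auxiliary transitions. For their second queue, no such choice exists.

### 1.1 Contributions

In Section 3 we prove our main result, Theorem 6, which characterizes the finite chains with hidden product form. In Section 4 we also allow states to be duplicated. Theorem 16 bounds the resulting size from above and below, and the lower bound holds for cuts of every level. Section 5 treats queueing examples.

### 1.2 Prior work

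**Graph-based product form.** Our starting point is [1], which uses auxiliary states in examples but does not study when they exist. Lemma 11 uses factors of the spanning-tree polynomial, whose prime factorization is described in [15]. Our gated sets are essentially the weakly control-closed sets of program analysis [2]. Lemma 3(i) extends the path lemmas in [1, Appendix B].

**Ultrametric matrices.** Nonsingular generalized ultrametric matrices form a well-known class of Green matrices with nested block structure [13, 16]. Dellacherie, Martínez and San Martín [4] realize the symmetric ones through chains induced from walks on trees. This is the closest precedent for Theorem 6, which concerns all product-form graphs and proves necessity as well as sufficiency. Examples 8–10 compare the conditions. The uniqueness argument in Lemma 15 is the usual one for modular decompositions [6].

**Regular expressions.** State elimination converts automata to regular expressions, and it has been applied to Markov chains [3]. Rhodes and Schilling [17] compute stationary distributions by combining such expressions with lumping. Our chain of an expression is a version of Thompson's construction [18]. Section 4 adapts the arguments of McNaughton [14] and of Gruber and Holzer [9, 10] on cycle rank [5] and expression size; see also [8]. What is new there is the connection with cuts of every level.

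## 2 Model and definitions

### 2.1 Cuts and refinements

A *chain* is an irreducible recurrent continuous-time Markov chain on a countable set of at least two states, with finite total rate out of each state. We identify it with its rates $q_{x,y}$, $x\ne y$. Self-loops are ignored, since they do not affect the balance equations. Paths have distinct states, and walks need not.

We recall some notions from [1]. A cut $(A,B)$ of the transition graph $G$ has *source* $(I,J)$ if $I\subseteq A$ and $J\subseteq B$ are the sets of states with an edge to the other side. The *cut graph* $C_1(G)$ joins $i$ and $j$ when some cut has source $(\{i\},\{j\})$. The graph $G$ has *PS-product-form* if each pair $i,j$ satisfies an identity $\pi_if_{i,j}=\pi_jf_{j,i}$ for all rates on $G$. Here $\pi$ is the stationary measure, and each $f$ is a product of nonempty sums, each sum consisting of rates out of one state.

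We use two results from [1, Sections 3.1 and 4.2].

- States $i,j$ are adjacent in $C_1(G)$ if and only if they have no *joint ancestor*, meaning a state that reaches each of them while avoiding the other.
- If $C_1(G)$ is connected, then $G$ has PS-product-form.

The *trace* of a chain on a subset $U$ is obtained by deleting the time spent outside $U$. Its stationary measure is the restriction of the original one.

**Definition 1 (Hidden product form).** A *refinement* of a chain $q$ on $U$ is a chain on a superset of $U$ whose trace on $U$ is $q$. The added states are *auxiliary*. We say that $q$ has *hidden product form* if it has a refinement with a connected cut graph.

### 2.2 Gated sets

**Definition 2 (Gated set).** A nonempty set $K$ of states is *gated* if, for each state $v$, all paths from $v$ to $K$ first meet $K$ at the same state $g_K(v)$.

Thus $\{i,j\}$ is an edge of $C_1(G)$ exactly when it is gated. The trace on a gated set $K$ has an edge $(u,g_K(v))$ for each edge $(u,v)$ with $u\in K$ and $g_K(v)\neq u$.

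**Lemma 3.** *Let $K,K'$ be gated sets in a strongly connected graph $G$.*

1. *(i) If $K\cap K'\neq\emptyset$, then $K\cup K'$ and $K\cap K'$ are gated. Hence every finite connected set of $C_1(G)$ is gated.*
2. *(ii) If $K\cap K'=\emptyset$ and some cut has source $(I,J)$ with $I\subseteq K$ and $J\subseteq K'$, then $K\cup K'$ is gated.*
3. *(iii) A subset of $K$ is gated in the trace on $K$ if and only if it is gated in $G$. If $C_1(G)$ is connected, so is the cut graph of this trace.*

*Proof.* Let $d$ denote directed distance. Suppose that $K\cup K'$ is not gated. Then some state $v$ has paths that first meet $K\cup K'$ at $x\in K\setminus K'$ and at $x'\in K'\setminus K$. Extending these paths shows that $g_{K'}(x)=x'$ and $g_K(x')=x$. It suffices to find a state $c$ such that every path from $x$ to $c$ visits $x'$, and conversely. This gives the contradiction $d(x,c)>d(x',c)>d(x,c)$.

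In (i), any $c\in K\cap K'$ works. In (ii), let $(A,B)$ be the cut and assume by symmetry that $v\in A$. The path from $v$ to $x'$ avoids $I$, so $x'\in A$. Take $c\in J$. A path from $x'$ to $c$ meets $I\subseteq K$, so it visits $x$. A path from $x$ to $c\in K'$ visits $x'$.

For the intersection in (i), we use induction on $d(v,K\cap K')$. If $v\notin K$, every path from $v$ to $K\cap K'$ passes first through $g_K(v)$, which is closer. The case $v\notin K'$ is symmetric.

In (iii), the walks of the trace are the sequences of states of $K$ along walks of $G$, with repetitions merged. Other states enter $K$ through their gates. This proves the first assertion. Now take a path of $C_1(G)$ whose only states in $K$ are its endpoints. Its state set is gated, so by (i) its endpoints form a gated pair. This proves the second. ∎

A finite set of states in a connected cut graph lies in a finite connected set. By Lemma 3, we conclude:

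> (F) If $q$ has hidden product form, then every finite trace of $q$ has a finite refinement with a connected cut graph.

### 2.3 Expressions

**Definition 4 (Expression).** An *expression* generates a random word, called a *run*. It is either a *leaf*, which is a letter or the empty word $\varepsilon$, or one of the following:

- a *series* $Y\cdot Z$: run $Y$, then $Z$;
- a *choice* $Y+Z$: toss a coin and run either $Y$ or $Z$;
- a *loop* $Y*Z$: run $Y$, then toss a coin, and either stop or run $Z$ and start again.

Each choice and each loop has its own coin, with bias in $(0,1)$. All tosses are independent.

The *chain of an expression* $R$ has one state for each leaf, one for each coin, and a reference state $r$. From $r$, it performs a run of $R$, visiting leaves and coins as they are used, and then returns to $r$. The total rates out of the states are arbitrary positive numbers.

The states of a subexpression $F$ are always entered at the same state $\mathrm{in}(F)$. They are always left toward the same outside state $\mathrm{next}(F)$. The runs of $F$ are the sojourns in these states.

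## 3 Hidden product form, expressions, and Green matrices

### 3.1 Main theorem

Let $q$ be a chain on a set $U$ of $n<\infty$ states, with stationary measure $\pi$. Fix $r\in U$ and let $W=U\setminus\{r\}$. The *Green matrix* is

$$\Gamma(x,y)=\frac{\mathbb E_x[\text{time spent in }y\text{ before hitting }r]}{\pi_y},\qquad x,y\in W.$$

If $Q$ is the generator, the numerators form the matrix $(-Q_{W,W})^{-1}$. The normalization of $\pi$ will not matter.

**Definition 5 (Nesting tree and interval test).** A *nesting tree* is a rooted binary tree with leaf set $W$ and the following property. If the children of a node $t$ have leaf sets $Y$ and $Z$, then $\Gamma$ is constant on $Y\times Z$ and constant on $Z\times Y$. Write $a_t\le b_t$ for these two constants.

The *interval test* computes pairs $L_t\le H_t$ from the leaves upward.

1. At a leaf $x$, set $L_x=H_x=\Gamma(x,x)$.
2. If $a_t<b_t$, require $L_c\ge a_t$ and $H_c\ge b_t$ for both children $c$. Set $(L_t,H_t)=(a_t,b_t)$.
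3. If $a_t=b_t=a$, define for each child
$$\sigma_c=\begin{cases}H_c-a&\text{if }L_c\ge a,\\ L_c-a&\text{otherwise.}\end{cases}$$
For the two children $c,c'$, require $H_c,H_{c'}\ge a$ and $\sigma_c+\sigma_{c'}>0$. With $\sigma=\sigma_c\sigma_{c'}/(\sigma_c+\sigma_{c'})$, set $L_t=\min(a,a+\sigma)$ and $H_t=\max(a,a+\sigma)$.

The tree *passes* if all these requirements hold and its root has $L\ge0$ and $H>0$.

**Theorem 6.** *For a chain $q$ with $n<\infty$ states and any state $r$, the following are equivalent.*

1. *(i) Some finite refinement of $q$ has a transition graph with PS-product-form.*
2. *(ii) The chain $q$ has hidden product form.*
3. *(iii) The matrix $\Gamma$ has a nesting tree that passes the interval test.*

*If these hold, then every nesting tree passes, and at most $5n-8$ auxiliary states are needed. The conditions can be decided with $O(n^3)$ arithmetic operations and comparisons.*

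*Proof.* Lemma 11 gives (i) ⇒ (ii), and the converse follows from (F). Proposition 14 gives (ii) ⇔ (iii) and the number of auxiliary states. Lemma 15 gives the remaining assertions. ∎

The test uses $\pi$. Its purpose is to recognize the structure, rather than to compute $\pi$ faster.

### 3.2 Illustrative examples

**Example 7 (Time reversal and three states).** Time reversal transposes $\Gamma$, so it preserves hidden product form of finite chains. We always have $\Gamma(x,y)\le\Gamma(y,y)$, and reversal gives $\Gamma(x,y)\le\Gamma(x,x)$. Together with the invertibility of $\Gamma$, these inequalities show that every three-state chain passes. This includes the two-way triangle, whose own cut graph has no edges.

**Example 8 (No symmetric entries).** Suppose that $\Gamma(x,y)\ne\Gamma(y,x)$ for all $x\neq y$, and put $a_x=b_x=\Gamma(x,x)$ at the leaves. Rule 3 is never used, and the test says that $a_t$ and $b_t$ are nondecreasing from the root to the leaves. Such a chain therefore has hidden product form exactly when $\Gamma$ is a generalized ultrametric matrix [13, 16].

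**Example 9 (The square).** Take the two-way cycle $r,x,z,y$ with unit rates. Up to scale, $\Gamma$ is symmetric, with
$$\Gamma(x,y)=1,\quad \Gamma(x,z)=\Gamma(y,z)=2,\quad \Gamma(x,x)=\Gamma(y,y)=3,\quad \Gamma(z,z)=4.$$
This matrix is not ultrametric. Still, the node $\{x,y\}$ receives $(1,2)$ and the root receives $(0,2)$, so the test passes.

**Example 10 (The octahedron).** Take unit rates on the octahedron with antipodal pairs $\{r,r'\}$, $\{x,x'\}$, $\{y,y'\}$. Up to scale, $\Gamma$ is symmetric. On $\{x,x',y,y'\}$ it equals 10 on the diagonal, 4 on antipodal pairs, and 5 elsewhere. Its off-diagonal entries involving $r'$ equal 6. Hence a nesting tree exists. The nodes $\{x,x'\}$ and $\{y,y'\}$ both receive $(4,7)$, so their parent has $\sigma_c=\sigma_{c'}=-1$. This chain has no hidden product form.

### 3.3 PS-product-form implies that the cut graph is connected

**Lemma 11.** *If a finite graph $G$ has PS-product-form, then $C_1(G)$ is connected.*

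*Proof.* By the Markov chain tree theorem, $\pi_i$ is proportional to the generating polynomial $T_i$ of the spanning trees directed toward $i$. An irreducible factor of $T_i$ involves a rate out of some state $j$, so it does not divide $T_j$. Since $T_if_{i,j}=T_jf_{j,i}$, it divides $f_{j,i}$. Thus $T_i$ is a product of sums of rates, with one sum for each state other than $i$.

Every path to $i$ extends to a spanning tree, so all its edges appear in these sums. No monomial of $T_i$ contains a cycle. Consequently:

> (P) Two paths with the same final state never visit two states in opposite orders.

Property (P) passes to traces on gated sets, because a path of the trace lifts to a path of $G$. Indeed, the inserted segments have different gates and are therefore disjoint.

Next, let $K$ be gated and let $X$ be a strong component of $G\setminus K$. Then $X$ has a unique *exit*, that is, a unique state with an edge leaving $X$. Otherwise, paths to the common gate of $X$ could visit two exits in either order.

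Suppose now that a component $K$ of $C_1(G)$ is not the whole state space. It is gated by Lemma 3. Choose a strong component of $G\setminus K$ with no incoming edge from the rest of $G\setminus K$, and let $x$ be its exit. Then $K\cup\{x\}$ is gated. In the trace $G'$ on this set, the only edge out of $x$ goes to $g=g_K(x)$. So every state of $K$ is reachable from $g$ in $G'\setminus x$.

Among the states of $K$ that lie on every path from $g$ to $x$ in $G'$, let $y$ be closest to $x$. Suppose that $v$ is a joint ancestor of $y$ and $x$. A path from $g$ to $v$ in $G'\setminus x$ must visit $y$, since $v$ reaches $x$ while avoiding $y$. Hence $v$ and $y$ lie in one strong component of $G'\setminus x$. The exit of this component is not $y$, for the same reason. It lies on every path from $y$ to $x$, which contradicts the choice of $y$.

Therefore $\{y,x\}$ is gated in $G'$, and so in $G$. This contradicts the choice of $K$. ∎

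### 3.4 Connected cut graphs correspond to expressions

The *excursion word* from $r$ is the sequence of states visited strictly between two successive visits to $r$.

**Proposition 12.** *The chain of any expression has a connected cut graph. Conversely, consider a finite chain with a connected cut graph, and any state $r$. Its excursion word from $r$ is generated by an expression in which each other state appears exactly once.*

*Proof.* We prove the first assertion by induction. A single leaf gives a two-state cycle. Otherwise, take a subexpression whose two operands are leaves $y,z$. Keep only one of its states: $y$ for a series, and the coin $s$ for a choice or loop. The states that remain form a gated set. Its trace has the graph of the expression in which the subexpression is replaced by one leaf. By induction and Lemma 3(iii), these states are connected in the cut graph.

A state with a single in-neighbor is adjacent to that neighbor in the cut graph. This attaches the removed states, through the edge $y\to z$ for a series, $s\to y$ and $s\to z$ for a choice, and $y\to s$ and $s\to z$ for a loop.

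We prove the converse in three steps, by induction on the number of states.

**Step 1: Change the reference state.** Suppose that a trajectory alternates independent runs of expressions $C$ and $F$, and let $Y$ be an operand of $F$. After an initial segment, the trajectory alternates independent runs of $C'$ and $Y$, where $C'$ is given below, with the corresponding coin biases.

| $F$ | $Y\cdot Z$ | $Z\cdot Y$ | $Y+Z$ | $Y*Z$ | $Z*Y$ |
|---|---|---|---|---|---|
| $C'$ | $Z\cdot C$ | $C\cdot Z$ | $C*Z$ | $Z+C$ | $Z*C$ |

Start with $C$ equal to the reference state, and descend to a letter $x$. The final $C'$ generates the excursion word from $x$ and contains each other state once. It is thus enough to treat one reference state.

**Step 2: Divide along a cut.** Suppose that a cut $(A,B)$ with source $(\{i\},\{j\})$ has $|A|,|B|\ge2$. The sets $A\cup\{j\}$ and $B\cup\{i\}$ are gated. By Lemma 3(iii) and induction, their traces have expressions $R_A$ and $R_B$ for the excursion word from $i$.

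Every sojourn in $B$ starts with a jump from $i$ and ends with a jump from $j$. These sojourns are therefore independent runs of $R_B$, and they are independent of the rest of the trajectory. The trace on $A\cup\{j\}$ records each of them as one letter $j$. Substituting $R_B$ for $j$ in $R_A$ gives the required expression.

**Step 3: Treat the remaining graphs.** Otherwise, each edge of the cut graph comes from a cut with a singleton side. So each edge can be oriented $i\to j$ in such a way that $i$ is the only in-neighbor of $j$. In a spanning tree of the cut graph, every state then receives at most one arrow. The tree is therefore directed away from some state $s$, and all other edges of $G$ enter $s$.

For $v\ne s$, let $R_v$ be $v$ followed by a mixture of the expressions $R_w$ of its children and, if $(v,s)$ is an edge, of $\varepsilon$. The weights are the jump probabilities. The excursion word from $s$ is a mixture of the $R_w$ over the children of $s$. ∎

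### 3.5 Hidden product form is equivalent to the interval test

Consider the chain of an expression $R$, with a stationary measure $\pi$ and Green matrix $\Gamma$. Set $\Gamma(r,\cdot)=0$. Let $\phi_F$ be the rate, under $\pi$, at which runs of a subexpression $F$ begin.

**Lemma 13.** *For a state $y$ of $F$, the numbers $l_F=\Gamma(\mathrm{next}(F),y)$ and $h_F=\Gamma(\mathrm{in}(F),y)$ do not depend on $y$. We have $h_F-l_F=1/\phi_F$ and $l_R=0$, and $h_x=\Gamma(x,x)$ at each leaf. Moreover, for states $y$ of $Y$ and $z$ of $Z$:*

| $F$ | Relations | $(\Gamma(y,z),\Gamma(z,y))$ |
|---|---|---|
| $Y\cdot Z$ | $l_Y=l_Z=l_F$ and $h_Y=h_Z=h_F$ | $(h_F,l_F)$ |
| $Y+Z$ | $l_Y=l_Z=l_F$ and $\phi_Y+\phi_Z=\phi_F$ | $(l_F,l_F)$ |
| $Y*Z$ | $h_Y=l_Z=h_F$ and $\phi_Y=\phi_F+\phi_Z$ | $(h_F,h_F)$ |

*Proof.* A run of $F$ spends mean time $\pi_y/\phi_F$ in $y$. So $l_F\phi_F$ is the mean number of runs of $F$ before hitting $r$, starting from $\mathrm{next}(F)$. Starting from $\mathrm{in}(F)$ adds one run. This proves the first assertions.

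The relations between the $\phi$'s follow by counting runs, and in a series all three are equal. The relations between endpoints follow from these identities:

- in a series, $\mathrm{in}(Y)=\mathrm{in}(F)$, $\mathrm{next}(Y)=\mathrm{in}(Z)$ and $\mathrm{next}(Z)=\mathrm{next}(F)$;
- in a choice, $\mathrm{next}(Y)=\mathrm{next}(Z)=\mathrm{next}(F)$;
- in a loop, $\mathrm{in}(Y)=\mathrm{next}(Z)=\mathrm{in}(F)$.

For the last column, use $\Gamma(y,z)=\Gamma(\mathrm{next}(Y),z)$ and $\Gamma(z,y)=\Gamma(\mathrm{next}(Z),y)$. In a loop, the first quantity does not depend on $y$, so we may evaluate it at $y=\mathrm{in}(F)$. ∎

**Proposition 14.** *A chain with $n<\infty$ states has hidden product form if and only if some nesting tree passes the interval test. In that case $5n-8$ auxiliary states suffice.*

*Proof.* An *interval expression* is an expression with unspecified biases in which each subexpression $F$ carries real numbers $l_F<h_F$. These must satisfy the relations of the table, with $\phi_F=1/(h_F-l_F)$. It *fits* $\Gamma$ if its letters are distinct states of $W$, each letter has $h_x=\Gamma(x,x)$, and the last column of the table holds for all letters $y,z$.

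**Step 1: Reduce to interval expressions.** We claim that $q$ has hidden product form if and only if some fitting interval expression $R$ has letter set $W$ and $l_R=0$.

Given hidden product form, apply (F) and Proposition 12. Give the letters and $r$ their total rates in the refinement, and rename the auxiliary letters as $\varepsilon$. The chain of the resulting expression is a refinement of $q$. Traces preserve the entries of $\Gamma$, so Lemma 13 provides the intervals.

Conversely, given $R$, let each choice select $Y$ with probability $\phi_Y/\phi_F$, and let each loop repeat with probability $\phi_Z/\phi_Y$. Give the letter $x$ total rate $\phi_x/\pi_x$, give $r$ total rate $\phi_R/\pi_r$, and give other states total rate 1. The stationary measure with mass $\pi_r$ at $r$ then has run rates $\phi_F$, and it agrees with $\pi$ on $U$.

The table determines all the intervals from $l_R$ and the $\phi_F$. So the intervals of Lemma 13 are the prescribed ones, and the trace on $U$ has the same $\pi$ and $\Gamma$ as $q$. These data determine $Q_{W,W}$. Row sums and stationarity then determine the rest of $Q$. We have thus built a refinement of $q$, and its cut graph is connected by Proposition 12.

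**Step 2: Account for the empty leaves.** Order the intervals by comparing both endpoints. By the table, the interval of an operand is at least that of its parent. Conversely, suppose that $F$ has interval $[l',h']$, and let $l<h$ satisfy $l\le l'$ and $h\le h'$. Replacing $F$ by $F*\varepsilon$ can lower $l'$ to $l$. A further choice with $\varepsilon$ can lower $h'$ to $h$. Either operation is omitted if the endpoint is already correct.

A fitting expression with letter set $W$ induces a nesting tree, by deleting subexpressions without letters and suppressing nodes with one child. Fix a nesting tree. For a node $t$, let $D_t$ be the set of intervals of fitting expressions that induce the subtree at $t$. We have shown that $D_t$ is the downward closure of the intervals of those expressions that are a single letter or have letters in both operands.

**Step 3: Compute $D_t$.** We prove by induction that $D_t$ is empty if a requirement of the test fails at or below $t$, and that otherwise

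$$D_t=\{[l,h]: l<h,\ l\le L_t,\ h\le H_t\}.\tag{1}$$

At a letter, the only constraint is $h_x=\Gamma(x,x)$, which gives (1). If $a_t<b_t$, the operation must be a series with interval $[a_t,b_t]$, in the order dictated by $\Gamma$. This is possible exactly when $[a_t,b_t]\in D_c\cap D_{c'}$, which is Rule 2.

If $a_t=b_t=a$, the operation is a choice or a loop, and all three intervals have $a$ as an endpoint. Describe such an interval by the number $s\ne0$ for which its other endpoint is $a+s$. The interval increases with $s$. By (1), it belongs to $D_c$ if and only if $H_c\ge a$ and $s\le\sigma_c$.

In a choice, both operands have positive $s$. In a loop, the first operand has negative $s$ and the second has a positive $s$ of larger absolute value. So the possible pairs are exactly the nonzero $s_c,s_{c'}$ with $s_c+s_{c'}>0$. In both cases the table gives

$$s_t=\frac{s_cs_{c'}}{s_c+s_{c'}}.$$

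This function is nondecreasing in each variable on the half-plane $s_c+s_{c'}>0$. Hence a pair exists exactly under the requirements of Rule 3, and then $\sup s_t=\sigma$. The supremum is attained unless $\sigma=0$. In that case $s_t$ approaches 0 from below, and the downward closure is $\{[l,h]:l<h\le a\}$. In either case we obtain (1).

Finally, the set (1) at the root contains an interval $[0,h]$ exactly when $L\ge0$ and $H>0$.

**Step 4: Count the states.** The tree has $2n-3$ nodes, of which $n-2$ are internal. The construction uses at most one coin at each internal node and two more above each node, so at most $5n-8$ coins. Each $\varepsilon$-state has out-degree one, so the other states form a gated set. Lemma 3(iii) lets us remove the $\varepsilon$-states. ∎

### 3.6 The test does not depend on the tree

**Lemma 15.** *All nesting trees give the same outcome. With $O(n^3)$ operations, one can find a nesting tree and run the test, or determine that no nesting tree exists.*

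*Proof.* Contract each edge between two internal nodes with the same pair $(a_t,b_t)$. The resulting tree is determined by $\Gamma$. To see this, consider a node with leaf set $S$ and pair $(a,b)$. Join distinct $x,y\in S$ when $\{\Gamma(x,y),\Gamma(y,x)\}\ne\{a,b\}$. The components of this graph are the leaf sets of the children, since each internal child contains a spanning complete bipartite graph. For any other pair, the corresponding graph on $S$ is connected. So $S$ determines both its pair and its children.

It remains to show that the order in which these children are combined is irrelevant. This is clear for Rule 2. For Rule 3, put $k_c=1/\sigma_c$, with $1/0=-\infty$. An intermediate node satisfies $H\ge a$, and its value of $k$ is $k_c+k_{c'}$. The requirement $\sigma_c+\sigma_{c'}>0$ says that either both $k$'s are positive, or exactly one is negative and their sum is negative. Thus, in any order, the requirements say that all children have $H_c\ge a$, that at most one $k_c$ is negative, and that $\sum_c k_c<0$ if one is. The output depends only on $\sum_ck_c$.

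To find a tree, call $x,y$ *twins* if $\Gamma(x,z)=\Gamma(y,z)$ and $\Gamma(z,x)=\Gamma(z,y)$ for every other $z$. Sibling leaves are twins. If $x,y$ are twins, then $\Gamma$ has a nesting tree exactly when its restriction to $W\setminus\{y\}$ has one: delete $y$, or insert it as the sibling of $x$. We may therefore delete twins greedily. For each pair, maintain the number of states $z$ that distinguish it. Initialization costs $O(n^3)$ and each deletion costs $O(n^2)$. Computing $\pi$ and $\Gamma$ costs $O(n^3)$, and the test costs $O(n)$. ∎

## 4 Duplicated states and higher-level cuts

### 4.1 The size of a labeled refinement

A *labeled refinement* of a finite chain $q$ on $U$ is a finite chain in which some states carry a label from $U$. We require that, in stationarity, the label of its trace on the labeled states be a Markov chain with rates $q$. Then $\pi_x$ is proportional to the total mass of the states labeled $x$. A finite refinement is the special case in which each label is used once.

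To define higher levels, start from the partition into singletons. At each level, merge two blocks whenever some cut has one source set in each of them. These are the broad cuts of [1, Section 4.3]. A finite graph is *solvable by cuts* if this process ends with a single block. The first level gives the components of $C_1(G)$. Incidentally, Lemma 3(ii) proves the conjecture of [1] that two components joined by a broad second-level cut have no joint ancestor.

We need two graph parameters. The *cycle rank* $\mathrm{cr}$ is 0 for an acyclic graph and is the maximum over the strong components in general. For a strongly connected graph with a cycle, it is $1+\min_z\mathrm{cr}(G\setminus z)$. The *treedepth* $\mathrm{td}$ ignores directions. It is 0 for the empty graph, the maximum over the components in general, and $1+\min_z\mathrm{td}(G\setminus z)$ for a connected graph.

**Theorem 16.** *Let $q$ be a chain with $n<\infty$ states, whose graph $G$ has maximum in-degree $\Delta$.*

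1. *(i) Some labeled refinement has a connected cut graph and at most $2n\,4^{\mathrm{td}(G)}$ states.*
2. *(ii) Every labeled refinement that is solvable by cuts has at least $2^{\mathrm{cr}(G)/(\Delta+1)}$ labeled states.*

*If $G$ is symmetric, the minimum number of states is $2^{\Theta(\mathrm{td}(G))}$ under either requirement, with constants depending only on $\Delta$.*

The last assertion follows from (i) and (ii). Indeed, a connected symmetric graph has $\mathrm{cr}=\mathrm{td}-1$ and $n\le(\Delta+1)^{\mathrm{td}}$, both by induction.

### 4.2 State elimination gives the upper bound

*Proof of Theorem 16(i).* Let $S\subsetneq U$ and $x,y\notin S$. Consider the word of states visited after leaving $x$ and before the next state outside $S$. Let $w^S_{x,y}$ be this word, conditioned on being nonempty and on the next state being $y$. We omit all terms of probability zero. We claim that $w^S_{x,y}$ has an expression with at most $|S|4^{\mathrm{td}(G[S])}$ leaves.

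If $G[S]$ is disconnected, the word is a mixture over the components, and the bounds add. Otherwise, choose $z$ so that $S'=S\setminus\{z\}$ has smaller treedepth. By the Markov property, $w^S_{x,y}$ is generated by

$$w^{S'}_{x,y}+\Big((\varepsilon+w^{S'}_{x,z})\cdot(z*w^{S'}_{z,z})\cdot(\varepsilon+w^{S'}_{z,y})\Big).$$

A bound $m$ for $S'$ thus gives the bound $4m+3$ for $S$, which proves the claim.

Take the chain of an expression for $w^W_{r,r}$. Label $r$ and the letter states in the natural way, and give each copy of $x$ the total rate of $x$ in $q$. This is a labeled refinement, with twice as many states as leaves at most. Its cut graph is connected by Proposition 12. ∎

### 4.3 Cuts of every level give a tree

**Lemma 17.** *If a finite graph is solvable by cuts, there is an undirected tree on its states in which every strongly connected set is connected.*

By a theorem of Wiederrecht [19], this conclusion means that the graph has directed treewidth one [11]. We only use the tree itself.

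*Proof.* Perform the merges two blocks at a time. By Lemma 3(i) and (ii), every block is gated. We maintain on each block $K$ a tree in which $C\cap K$ is connected or empty for every strongly connected set $C$. To merge $K$ and $K'$, it suffices to find $x\in K$ and $x'\in K'$ that lie in every such $C$ meeting both blocks. We then add the edge $\{x,x'\}$.

Define $g$ on $K\cup K'$ as $g_{K'}$ on $K$ and $g_K$ on $K'$. If $C$ meets both blocks, then $C\cap(K\cup K')$ is closed under $g$, so it contains a cycle of $g$. Such a cycle meets both blocks, and we only need to show that it is unique.

Suppose there are two cycles. Take a shortest path from the first to the second, say from $z\in K$ to $z'$. If it met $K'$, it would visit $g(z)$, contradicting minimality. So it avoids $K'$. Hence $z'\in K$ and $g(z')=g(z)$, which is impossible for disjoint cycles. ∎

*Proof of Theorem 16(ii).* Let $\hat G$ be the graph of the labeled refinement. Project its walks by reading the labels and merging consecutive repetitions. The nonempty projections are exactly the walks of $G$, since these are the sequences that occur with positive probability.

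Say that a set $C$ of states *carries* $S\subseteq U$ if every walk in $G[S]$ is the projection of a walk in $\hat G[C]$. Let $m(C)$ count the labeled states of $C$. We prove by induction on $m(C)$ that, if $C$ carries $S$ and both are strongly connected, then

$$\mathrm{cr}(G[S])\le(\Delta+1)\log_2m(C).\tag{2}$$

Applied to the two full state spaces, this proves (ii).

If $m(C)=1$, then $|S|=1$ and (2) holds. Otherwise, take a centroid $z$ of the subtree induced by $C$ in Lemma 17, weighting only the labeled states. Each strong component of $\hat G[C]\setminus z$ then has at most $m(C)/2$ labeled states.

Let $I$ be the set of labels that can be the most recent label when a walk of $\hat G$ is at $z$. If $z$ is labeled, then $|I|=1$. If not, let $y$ be a possible next label after $z$. Every element of $I$ is $y$ or an in-neighbor of $y$. In both cases $|I|\le\Delta+1$. A walk in $G[S\setminus I]$ has a lift in $C$ that starts at a labeled state, and this lift avoids $z$.

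Let $S'$ be a strong component of $G[S\setminus I]$. We claim that some strong component of $\hat G[C]\setminus z$ carries $S'$. Otherwise, choose for each component a walk in $S'$ that has no lift there. Join these walks into a single walk $P$ in $S'$, and take a walk in $S'$ containing $|C|$ non-overlapping copies of $P$. Its lift changes component fewer than $|C|$ times. So one copy of $P$ is lifted within one component, a contradiction.

By induction, every $S'$ has cycle rank at most $(\Delta+1)\log_2(m(C)/2)$. Restoring the states of $I$ adds at most $\Delta+1$, which gives (2). ∎

## 5 Examples

### 5.1 Queues with batch arrivals

**Corollary 18.** *Consider a recurrent chain on $\{0,1,\dots\}$ with $q_{x,x+1}>0$ for all $x$, whose downward jumps all have size one. It has hidden product form if and only if the matrix $(q_{u,v})_{u\le x<v}$ has rank one for every $x$.*

*Proof.* Suppose the chain has hidden product form. Its trace on $\{0,\dots,N\}$ is of the same type and has the same rates into the states below $N$. Since $N$ is arbitrary, it suffices to prove the rank condition for this trace. Take $r=0$ and an expression as in Step 1 of Proposition 14.

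For $0<x<y$, the chain must pass through $x$ to go from $y$ to 0, so $\Gamma(y,x)=\Gamma(x,x)$. It can go from $x$ to 0 without visiting $y$, so $\Gamma(x,y)<\Gamma(y,y)$. Moreover, $1/\Gamma(x,x)$ is proportional to the probability that an excursion from 0 visits $x$. This probability strictly decreases with $x$.

For $0<x<y<z$, it follows that $\Gamma(z,x)\neq\Gamma(z,y)$ and $\Gamma(x,y)\ne\Gamma(z,y)$. So the nesting tree must join $y$ with $z$ before joining either with $x$. Hence $\{x+1,\dots,N\}$ is the letter set of a subexpression. The first state visited in this set therefore has the same law from every $u\le x$. The matrix of these laws is the product of an invertible matrix and $(q_{u,v})_{u\le x<v}$, so the latter has rank one.

Conversely, let $\lambda_x$ be the total upward rate from $x$, and let $\nu_x$ be the law of the destination of an upward jump from $x$. Put $\theta_0=0$ and $\theta_x=\nu_{x-1}(\{x+1,x+2,\dots\})$. The rank condition gives

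$$\nu_{x-1}=(1-\theta_x)\delta_x+\theta_x\nu_x.$$

For $x\ge1$, add a state $\bar x$ that jumps to $\overline{x+1}$ at rate $\theta_x$ and to $x$ at rate $1-\theta_x$. From $\bar x$, the first original state reached has law $\nu_{x-1}$. Replace the upward jumps from $x$ by

- the transition $x\to\bar x$ at rate $\lambda_x/\theta_x$, if $\theta_x>0$;
- the transition $x\to\overline{x+1}$ at rate $\lambda_x$, if $\theta_x=0$.

This defines a refinement. Let $A_x=\{0,\dots,x,\bar1,\dots,\bar x\}$. The cut with side $A_x$ joins $x+1$ to either $\bar x$ or $x$ in the cut graph. The cut with side $A_{x-1}\cup\{\bar x\}$ joins $\bar x$ to $x$. So the cut graph is connected. ∎

Combining these two cut equations gives

$$\pi_{x+1}\,q_{x+1,x}=\pi_x\,(\lambda_x+\theta_x\,q_{x,x-1}).$$

The queue with truncated geometric batches in [1, Section 5.2] satisfies the rank condition. Sending its batches from $x$ to $\bar x$ whenever $\theta_x>0$ removes the need for second-level cuts.

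For a recurrent $M^X/M/1$ queue in which batches of size one are possible, the rank condition says that the batch size is geometric, possibly constant at one. In particular, the queue of [1, Section 5.3] has no hidden product form when both batch sizes have positive probability.

### 5.2 Two independent queues

Two independent $M/M/1/K$ queues have a product-form distribution in the classical sense. Their transition graph is the $(K+1)\times(K+1)$ grid. Its treedepth is $\Theta(K)$: the lower bound comes from its treewidth $K+1$, and the upper bound from nested dissection [7].

By Theorem 16, the smallest labeled refinement that is solvable by cuts has $2^{\Theta(K)}$ states, and at least $2^{\Omega(K)}$ of them are labeled. An ordinary refinement has only $(K+1)^2$ labeled states. So, for large $K$, no finite set of auxiliary states makes this system solvable by cuts of any level.

We leave open an exact analogue of Theorem 6 for refinements that use higher-level cuts.

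## References

1. C. Comte and I. Grosof. Graph-based product form. arXiv:2502.13890, 2025.
2. S. Danicic, R. Barraclough, M. Harman, J. Howroyd, Á. Kiss and M. Laurence. A unifying theory of control dependence and its application to arbitrary program structures. *Theoret. Comput. Sci.* 412, 2011.
3. C. Daws. Symbolic and parametric model checking of discrete-time Markov chains. *ICTAC*, 2004.
4. C. Dellacherie, S. Martínez and J. San Martín. Ultrametric matrices and induced Markov chains. *Adv. in Appl. Math.* 17:169–183, 1996.
5. L. C. Eggan. Transition graphs and the star-height of regular events. *Michigan Math. J.* 10, 1963.
6. A. Ehrenfeucht and G. Rozenberg. Theory of 2-structures, Parts I and II. *Theoret. Comput. Sci.* 70, 1990.
7. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.
8. H. Gruber. Digraph complexity measures and applications in formal language theory. arXiv:1111.5357, 2011.
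9. H. Gruber and M. Holzer. Finite automata, digraph connectivity, and regular expression size. *ICALP*, 2008.
10. H. Gruber and M. Holzer. Provably shorter regular expressions from deterministic finite automata. *DLT*, 2008.
11. T. Johnson, N. Robertson, P. Seymour and R. Thomas. Directed tree-width. *J. Combin. Theory Ser. B* 82, 2001.
12. F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
13. J. J. McDonald, M. Neumann, H. Schneider and M. J. Tsatsomeros. Inverse M-matrix inequalities and generalized ultrametric matrices. *Linear Algebra Appl.* 220:321–341, 1995.
14. R. McNaughton. The loop complexity of pure-group events. *Information and Control* 11, 1967.
15. M. Mihalák, P. Uznański and P. Yordanov. Prime factorization of the Kirchhoff polynomial: compact enumeration of arborescences. arXiv:1507.07727, 2015.
16. R. Nabben and R. S. Varga. Generalized ultrametric matrices: a class of inverse M-matrices. *Linear Algebra Appl.* 220, 1995.
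17. J. Rhodes and A. Schilling. Normal distributions of finite Markov chains. arXiv:1902.01042, 2019.
18. K. Thompson. Regular expression search algorithm. *Comm. ACM* 11, 1968.
19. S. Wiederrecht. A note on directed treewidth. arXiv:1910.01826, 2019.
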